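# Ergodic Quadratic Control with Stationary Coefficients of Given Marginal Law: the Finite Cost Condition and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ergodic quadratic control of a finite dimensional affine equation with state and control dependent noise. The coefficients are bounded stationary functionals of the driving Brownian motion, the state weight is uniformly positive, and only the law of the coefficients at one time is prescribed. We prove that the uniform finite cost condition holds either for all such coefficients or only for a meagre set of them. The first case occurs exactly when a Lyapunov inequality in $\mathbb R^n$ has a solution. Convex solutions play the same role for stabilization with bounded gain, and an example shows that the two properties differ. When the inequality is solvable, we identify the infimum and the supremum of the optimal ergodic cost. If in addition there are more noises than controls, or the noise does not depend on the control, a single memoryless feedback guarantees this supremum up to an arbitrarily small error.

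## 1. Introduction

The subject of this paper is the ergodic quadratic control problem with random stationary coefficients. Guatteri and Masiero [9] characterized its optimal cost and control under a finite cost condition. Both the condition and the cost depend on the whole path dependence of the coefficients, so it remains to know when the condition holds and how large the cost can be. We determine what the one-time law of the coefficients says about these two questions, see Theorems 2.9, 3.3 and 3.6.

Quadratic control with random coefficients is usually treated through the backward stochastic Riccati equation, introduced by Bismut [3] and solved on a finite horizon by Tang [15]. The infinite horizon equation was studied in [10] and [8], and the ergodic problem in [8] and [9]. Recently Wu and Zhang [17] treated random periodic coefficients. Lin and Touzi [12] represented the ergodic value for general bounded coefficients through the Riccati equation and its dual. All these infinite horizon works take stabilizability as a hypothesis. Here we do not use the Riccati equation. We regard the coefficients as additional controls in the dual problem, which makes that problem Markovian in $\mathbb R^n$.

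Namely, we consider
$$dX_t=(A_tX_t+B_tu_t+f_t)\,dt+\sum_{i=1}^d(C^i_tX_t+D^i_tu_t+\sigma^i_t)\,dW^i_t,\qquad X_0=x,\tag{1.1}$$
with $X_t\in\mathbb R^n$ and $u_t\in\mathbb R^k$. We write $\kappa=(A,B,C,D,S,f,\sigma)$ and $\ell(\kappa,x,u)=\langle Sx,x\rangle+|u|^2$, and we set
$$J_\alpha(\kappa,x,u)=\mathbb E\int_0^\infty e^{-2\alpha t}\ell(\kappa_t,X_t,u_t)\,dt,\qquad \overline J_\alpha=\inf_uJ_\alpha,\qquad \overline J(\kappa)=\liminf_{\alpha\to0}2\alpha\overline J_\alpha .$$
Let $\mu$ be a probability measure with compact support $\mathcal K$, on which $S$ is uniformly positive. Let $\mathcal S(\mu)$ be the space of stationary adapted coefficients with one-time law $\mu$, with the $L^1$ metric.

We use the abbreviations $Cx=(C^ix)_{i\le d}$ and $C^*q=\sum_i(C^i)^*q^i$, and similarly for $D$. For $z=(p,b,q)\in\mathbb R^n\times\mathbb R^n\times(\mathbb R^n)^d$ put
$$\begin{gathered}y=-(b+A^*p+C^*q),\qquad w=B^*p+D^*q,\\
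L_0(\kappa,z)=\langle S^{-1}y,y\rangle+|w|^2,\qquad L(\kappa,z)=L_0(\kappa,z)-2\langle p,f\rangle-2\langle q,\sigma\rangle,\\
\mathcal AU(z)=\langle b,\nabla U(p)\rangle+\tfrac12\sum_{i=1}^d\langle\nabla^2U(p)q^i,q^i\rangle .\end{gathered}\tag{1.2}$$
The generator of (1.1) is $\mathcal LV(\kappa,x,u)=\mathcal AV(x,\,Ax+Bu+f,\,Cx+Du+\sigma)$.

We first prove that the finite cost condition of [9] holds either on all of $\mathcal S(\mu)$ or only on a meagre subset. It holds on all of $\mathcal S(\mu)$ if and only if, for some $c>0$, the inequality
$$\mathcal AU(z)+L_0(\kappa,z)\ge c|z|^2,\qquad \kappa\in\mathcal K,$$
has a positive solution $U$ that is smooth off the origin and homogeneous of degree two. For stabilization with bounded gain the same alternative holds, with $U$ convex.

With constant coefficients, finite cost implies the existence of a stabilizing constant gain [14]. With random coefficients, it is known that an optimal feedback need not be bounded [13]. Example 2.10 gives stationary coefficients that satisfy the finite cost condition, although no feedback of bounded gain, linear or not, realizes it.

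Next, assuming that the inequality is solvable, we prove that
$$\inf_{\kappa\in\mathcal S(\mu)}\overline J(\kappa)=\sup_V\int_{\mathcal K}\inf_{x,u}\,[\mathcal LV+\ell]\,d\mu,\qquad
\sup_{\kappa\in\mathcal S(\mu)}\overline J(\kappa)=\inf_U\int_{\mathcal K}\sup_z\,[-\mathcal AU-L]\,d\mu .$$
Here $U$ and $V$ range over the $C^2$ functions on $\mathbb R^n$ with bounded Hessian. If moreover $d>k$ or $D=0$, one feedback $u_t=\phi(\kappa_t,X_t)$ guarantees the second value, up to any $\varepsilon>0$, for all coefficients at once. In this case, knowing the law of the coefficient process does not improve the worst case cost. We do not claim that the bounds are attained.

For deterministic uncertain and switched systems, convex Lyapunov functions and their conjugates are classical [4, 6], and it is proved in [1] that a stabilizing controller with memory can be replaced by a memoryless one. Those converse results start from a controller that works for all switching signals. We start from controls that may be tailored to each stationary process. Minimax theorems for an ambiguous law of the additive noise can be found in [16].

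The dual problem goes back to Bismut [2]. Duality with smooth subsolutions follows ideas of Fleming and Vermes [5] and of stochastic Aubry–Mather theory [7], and the smoothing is in the spirit of Krylov [11]. Lemma 2.8 is an adapted version of Rokhlin's tower construction.

## 2. The finite cost condition in the stationary case

Let $\Omega$ be the space of continuous $\omega:\mathbb R\to\mathbb R^d$ with $\omega(0)=0$, endowed with the two-sided Wiener measure $\mathbb P$. Let $W$ be the coordinate process and $\theta_s\omega=\omega(s+\cdot)-\omega(s)$. We denote by $\mathcal F_t$ the completed $\sigma$-field generated by the increments of $W$ on $(-\infty,t]$, and we put $\mathcal G_t=\sigma(W_s:0\le s\le t)$.

Processes are progressively measurable, and controls are square integrable on $\Omega\times[0,T]$ for every $T$. An $n\times n$ matrix acts on $(\mathbb R^n)^d$ componentwise. The letters $c$ and $M$ denote positive constants that may change from line to line. The following is assumed throughout.

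**Hypothesis 2.1.** The probability measure $\mu$ has compact support $\mathcal K$. There is $\beta>0$ such that $S=S^*\ge\beta I$ on $\mathcal K$.

**Definition 2.2.** A *coefficient process* is a $\mathcal K$-valued process. A process $Y$ is *stationary* if $Y_t=Y_0\circ\theta_t$. We denote by $\mathcal S(\mu)$ the set of stationary coefficient processes such that $\kappa_0$ has law $\mu$, with the metric $\mathbb E|\kappa_0-\kappa_0'|$.

Thus $\mathcal S(\mu)$ is identified with a nonempty closed subset of $L^1(\mathcal F_0)$, and it is complete.

**Definition 2.3.** Consider (1.1) with $f$ and $\sigma$ replaced by $0$. A coefficient process satisfies the *finite cost condition* if there is $M$ such that, for every initial datum $\xi\in L^2(\mathcal F_0)$, some control gives
$$\mathbb E\int_0^\infty\ell(\kappa_t,X_t,u_t)\,dt\le M\,\mathbb E|\xi|^2.\tag{2.1}$$
It satisfies the condition *with bounded power* if the control can be chosen so that also $\mathbb E\,\ell(\kappa_t,X_t,u_t)\le M\,\mathbb E|\xi|^2$ for almost every $t$.

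For stationary coefficients, the finite cost condition says that the minimal solution $\overline P$ of the Riccati equation exists and is uniformly bounded. This is Hypothesis 3.1 of [9] and Assumption A2 of [12].

Itô's formula gives $\mathbb E|X_t|^2\le\mathbb E|\xi|^2+M\,\mathbb E\int_0^\infty\ell\,dt$. Hence controls that satisfy (2.1) and have *bounded gain*, that is $|u_t|\le M|X_t|$, have bounded power.

We now recall the duality. A *path* is a process $z=(p,b,q)$, square integrable on bounded time intervals, with $p_0\in L^2(\mathcal F_0)$ and $dp=b\,dt+\sum_iq^i\,dW^i$. In the notation (1.2), every path and every solution of (1.1) satisfy
$$\mathbb E\langle p_0,X_0\rangle-\mathbb E\langle p_T,X_T\rangle=\mathbb E\int_0^T\big[\langle y,X\rangle-\langle w,u\rangle-\langle p,f\rangle-\langle q,\sigma\rangle\big]dt.\tag{2.2}$$
Moreover,
$$|\langle y,x\rangle-\langle w,u\rangle|\le\sqrt{L_0\,\ell}.\tag{2.3}$$

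Fix $\alpha\ge0$, $T>0$ and $X_0=\xi$, and allow $f,\sigma$ to be arbitrary square integrable processes. The functional $\mathbb E\int_0^Te^{-2\alpha t}\ell\,dt$ has a unique minimizer. By the maximum principle [3], it satisfies $u=-(B^*p+D^*q)$, where $(p,q)$ is the square integrable solution of
$$dp=(b+2\alpha p)\,dt+\sum_iq^i\,dW^i,\qquad b=-(A^*p+C^*q+SX),\qquad p_T=0.\tag{2.4}$$
For $z=(p,b,q)$ we have $y=SX$, $w=-u$ and $L_0=\ell$, and $e^{-2\alpha t}z_t$ is a path. So, by (2.2), the minimum is
$$\overline J_{\alpha,T}=2\,\mathbb E\langle p_0,\xi\rangle-\mathbb E\int_0^Te^{-2\alpha t}L(\kappa_t,z_t)\,dt.\tag{2.5}$$
Finally, $\overline J_\alpha=\sup_T\overline J_{\alpha,T}$. Indeed, if the supremum is finite, a weak limit point of the finite horizon minimizers has at most this cost, by convexity.

**Definition 2.4.** A *Lyapunov function* is a function $U:\mathbb R^n\to\mathbb R$ that is positive and smooth off the origin, satisfies $U(sp)=s^2U(p)$ for $s\ge0$, and for some $c>0$ satisfies
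$$\mathcal AU(z)+L_0(\kappa,z)\ge c|z|^2\qquad\text{for all }\kappa\in\mathcal K\text{ and all }z\text{ with }p\ne0.\tag{2.6}$$

We write $U^\eta$ for the convolution of $U$ with an even smooth probability density supported in the ball of radius $\eta$. This operation changes a quadratic polynomial by a constant of order $\eta^2$. A Lyapunov function has Lipschitz gradient, so (2.6) gives
$$\mathcal AU^\eta+L_0\ge c|z|^2-M\eta^2\qquad\text{for all }\kappa\in\mathcal K\text{ and all }z.\tag{2.7}$$

**Lemma 2.5.** *Assume that a Lyapunov function exists. There is $M$ such that, for every coefficient process and every $\alpha\ge0$, the optimal cost with initial datum $\xi\in L^2(\mathcal F_0)$ and arbitrary locally square integrable forcing terms $f,\sigma$ satisfies*
$$\overline J_\alpha\le M\Big[\mathbb E|\xi|^2+\mathbb E\int_0^\infty e^{-2\alpha t}(|f_t|^2+|\sigma_t|^2)\,dt\Big].$$

**Proof.** Apply Itô's formula to $e^{-2\alpha t}U^\eta(p_t)$, with $p$ given by (2.4), and use (2.7). As $\eta\to0$, the additional drift $2\alpha(\langle p,\nabla U^\eta\rangle-U^\eta)$ tends to $2\alpha U\ge0$, by Euler's identity. Therefore
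$$\mathbb E\int_0^Te^{-2\alpha t}L_0\,dt\ge\mathbb EU(p_0)+c\,\mathbb E\int_0^Te^{-2\alpha t}|z_t|^2dt .$$
Insert this in (2.5), and use $U(p)\ge c|p|^2$ and Young's inequality. □

A *feedback* is a continuous map $\phi:\mathcal K\times\mathbb R^n\to\mathbb R^k$ that is locally Lipschitz and of linear growth in $x$, uniformly in $\kappa$. It defines the control $u_t=\phi(\kappa_t,X_t)$.

**Lemma 2.6.** *(i) Let $U$ be smooth, with $cI\le\nabla^2U\le MI$. Suppose that $\mathcal AU+L\ge h(\kappa)$ for all $\kappa\in\mathcal K$ and all $z$, with $h$ bounded and Borel. Then there is a feedback such that, for every coefficient process and every $T$,*
$$\mathbb E\int_0^T\ell\,dt\le M(1+\mathbb E|X_0|^2)-\mathbb E\int_0^Th(\kappa_t)\,dt .$$

*(ii) If there is a convex Lyapunov function, then there is a feedback with $|\phi(\kappa,x)|\le M|x|$ that realizes (2.1) for all coefficient processes, with one constant.*

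**Proof.** (i) Let $V(x)=\sup_p[2\langle p,x\rangle-U(p)]$. This function is smooth, bounded below, and has bounded Hessian. With $p=\frac12\nabla V(x)$ and $\Pi=\frac12\nabla^2V(x)$ we have $\nabla U(p)=2x$ and $\nabla^2U(p)=2\Pi^{-1}$. Define
$$\phi(\kappa,x)=-(I+D^*\Pi D)^{-1}\big(B^*p+D^*\Pi(Cx+\sigma)\big).$$
Put $u=\phi(\kappa,x)$, $s=Cx+Du+\sigma$, $q=\Pi s$ and $b=-(A^*p+C^*q+Sx)$. Then $y=Sx$, $w=-u$, and
$$\mathcal LV=2\langle p,Ax+Bu+f\rangle+\langle q,s\rangle,\qquad\mathcal AU=2\langle b,x\rangle+\langle q,s\rangle,\qquad L=\ell-2\langle p,f\rangle-2\langle q,\sigma\rangle .$$
It follows that
$$\mathcal LV+\ell+\mathcal AU+L=2\big[-\langle y,x\rangle+\langle w,u\rangle+\ell\big]=0.$$
Hence $\mathcal LV+\ell\le-h$, and Itô's formula gives the claim.

(ii) Adding a small multiple of $|p|^2$ preserves (2.6) and makes $U$ strongly convex. Repeat the construction off the origin, with $f=\sigma=h=0$. Now $V$ is homogeneous of degree two. The map $\phi$ is homogeneous of degree one, hence Lipschitz in $x$. The closed loop coefficients are Lipschitz and vanish at the origin, so a solution reaches the origin only if it starts there, and then it stays there. Itô's formula gives $\mathbb E\int_0^\infty\ell\,dt\le\mathbb EV(\xi)$. □

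We turn to the construction of Lyapunov functions. A *trial from* $p\in\mathbb R^n$ is a pair $(\kappa,z)$ consisting of a coefficient process and a path on an interval $[0,T]$, $T\ge1$, both $(\mathcal G_t)$-predictable, with $p_0=p$ and $p_T=0$.

A trial can be prolonged by $z=0$, and it can be started at a later time $t$ by composing with $\theta_t$. Its starting point is moved by $v$ if we add the path
$$z^v_t=\big((1-t)^+v,\ -1_{\{t<1\}}v,\ 0\big).$$

To treat the two conditions of Definition 2.3 together, we use a family $\mathcal H$ of sets of times. In *case I*, $\mathcal H=\{\emptyset\}$. In *case II*, $\mathcal H$ consists of all finite unions of bounded intervals. Define
$$\Phi(p)=\inf\ \limsup_{m\to\infty}\ \mathbb E\int_{[0,T_m]\setminus H_m}L_0(\kappa^m_t,z^m_t)\,dt .$$
The infimum is over sequences of trials from $p$ and sets $H_m\in\mathcal H$ such that $|H_m|\to0$ and $\sup_m\mathbb E\int_0^{T_m}L_0(\kappa^m_t,z^m_t)\,dt<\infty$. In case I, this is just the infimum of $\mathbb E\int_0^TL_0\,dt$ over trials from $p$.

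**Lemma 2.7.** *If $\Phi(p)>0$ for all $p\ne0$, then a Lyapunov function exists. In case II it can be chosen convex.*

**Proof.** The function $\Phi$ is homogeneous of degree two. Adding $z^v$ and using Minkowski's inequality gives $|\sqrt{\Phi(p+v)}-\sqrt{\Phi(p)}|\le M|v|$. So $\Phi$ is continuous, and $c|p|^2\le\Phi(p)\le M|p|^2$.

Fix $\kappa\in\mathcal K$ and $z=(p,b,q)$, and set
$$p_s=p+sb+\sum_iq^iW^i_s,\qquad z_s=(p_s,b,q).\tag{2.8}$$
We claim that, for $t>0$,
$$\Phi(p)\le\mathbb E\Big[\int_0^tL_0(\kappa,z_s)\,ds+\Phi(p_t)\Big].\tag{2.9}$$
Let $\zeta$ be $\mathcal G_t$-measurable with finitely many values, and choose an $\varepsilon$-optimal sequence for each value. Follow (2.8) up to time $t$. Then follow the $m$-th trial chosen for $\zeta$, prolonged to a common length and corrected by $z^{p_t-\zeta}$. As exceptional set take the union of the finitely many sets $H_m$, translated by $t$. This is an admissible sequence, and so
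$$\Phi(p)\le\mathbb E\int_0^tL_0(\kappa,z_s)\,ds+\Big((\mathbb E\Phi(\zeta)+\varepsilon)^{1/2}+M\|p_t-\zeta\|_{L^2}\Big)^2 .$$
Letting $\varepsilon\to0$ and $\zeta\to p_t$ in $L^2$ proves (2.9).

In case II, $\Phi$ is convex. To see this, fix $p^+$ and $p^-$, and let $\zeta=p^\pm$ according to the sign of $W^1_{1/m}$. On $[0,1/m]$ use the martingale $p_s=\mathbb E[\zeta\mid\mathcal G_s]$ and any constant coefficient. Here $b=0$ and $\mathbb E\int_0^{1/m}|q|^2ds=|p^+-p^-|^2/4$, so the cost of this piece is bounded in $m$. Include $[0,1/m]$ in the exceptional set and continue from $\zeta$ as above. We obtain
$$\Phi\big(\tfrac12(p^++p^-)\big)\le\tfrac12\big(\Phi(p^+)+\Phi(p^-)\big).$$

Next we smooth $\Phi$. For $\delta\le1/2$ let $U_\delta(p)=\int\Phi(gp)\varrho(g)\,dg$, where $\varrho$ is a smooth probability density on the $n\times n$ matrices, supported in $\{|g-I|\le\delta\}$. Then $U_\delta$ is homogeneous of degree two, smooth off the origin, and convex if $\Phi$ is. Apply (2.9) at $(gp,gb,gq)$, integrate in $g$, divide by $t$ and let $t\to0$. For $p\neq0$ we get
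$$\mathcal AU_\delta+L_0\ge-M\delta|z|^2,\qquad U_\delta\ge c|p|^2,$$
with constants independent of $\delta$.

It remains to make the inequality strict. Apply it at $(p,b-\eta p,q)$ and use Euler's identity:
$$\mathcal AU_\delta+2L_0\ge(2\eta c-M\eta^2)|p|^2-M\delta|z|^2 .$$
Fix $\eta\in(0,1)$ so that $c_1=2\eta c-M\eta^2>0$. Since $b=-y-A^*p-C^*q$, we also have
$$\mathcal A|p|^2=2\langle b,p\rangle+|q|^2\ge\tfrac12|q|^2-M|p|^2-L_0 .$$
Hence, for a small $\varepsilon>0$ independent of $\delta$,
$$\mathcal A(U_\delta+\varepsilon|p|^2)+4L_0\ge\tfrac{c_1}2|p|^2+\tfrac\varepsilon2|q|^2+L_0-M\delta|z|^2 .$$
The first three terms on the right dominate a multiple of $|z|^2$, because $|b|^2\le M(L_0+|p|^2+|q|^2)$. For small $\delta$, the function $\frac14(U_\delta+\varepsilon|p|^2)$ therefore satisfies (2.6). □

The next lemma allows us to insert a trial into a stationary process.

**Lemma 2.8.** *Let $T>0$ and $0<\vartheta'<\vartheta''\le1$. There is a random set $N\subset\mathbb R$ with the following properties.*

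1. *Its points are at least $T$ apart, $N\circ\theta_s=N-s$, and $N\cap(-\infty,t]$ is $\mathcal F_t$-measurable.*
2. *Its intensity is $\vartheta/T$ for some $\vartheta\in[\vartheta',\vartheta'']$.*

*Call $t$ covered if $t\in[\tau,\tau+T)$ for some $\tau\in N$. For a $(\mathcal G_t)$-predictable process $Y$ on $[0,T)$, put $\widehat Y_t=Y_{t-\tau}\circ\theta_\tau$ at such times, and $\widehat Y_t=0$ at the others. Then $\widehat Y$ is stationary and adapted, and if $Y\ge0$,*
$$\mathbb E\widehat Y_0=\frac\vartheta T\,\mathbb E\int_0^TY_s\,ds.\tag{2.10}$$

**Proof.** Let $T'=T/\vartheta''$ and $R>T'$. Call $t$ a marker if $|W_t-W_{t-1}|=1$ and $|W_s-W_{s-1}|<1$ for $t-R\le s<t$. Markers are more than $R$ apart and occur with positive probability. By ergodicity, they are almost surely unbounded in both directions.

Let $s(t)$ be the last marker not after $t$, and put
$$N=\{t:\ t-s(t)\in\{T',2T',\dots\}\}.$$
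Property 1 is clear. The intervals $[\tau,\tau+T')$, $\tau\in N$, are disjoint and contain every $t$ with $t-s(t)\ge T'$. So the intensity $\rho$ of $N$ satisfies $1-T'/R\le\rho T'\le1$. This gives property 2 for large $R$.

The point $\tau$ of $N$ in $(-T,0]$, taken to be $+\infty$ if there is none, is a stopping time. Its law on $(-T,0]$ has constant density $\rho$. Formula (2.10) now follows from the strong Markov property of $W$. □

A *$\delta$-partition* is a finite Borel partition $(K_j)$ of $\mathcal K$ into sets of diameter at most $\delta$ with $\mu_j=\mu(K_j)>0$. One is given by the Voronoi cells of a maximal $\delta/2$-separated subset of $\mathcal K$. We shall use the following fact.

**(R)** If $\Omega_j\in\mathcal F_0$ are disjoint and $\mathbb P(\Omega_j)\le\mu_j$, then there is $\kappa'\in\mathcal S(\mu)$ with $\kappa_0'\in K_j$ on $\Omega_j$.

Indeed, $\mathcal F_0$ has no atoms. So we can enlarge the $\Omega_j$ to a partition with probabilities $\mu_j$, and choose on the $j$-th set a random variable with conditional law $\mu(\cdot\mid K_j)$.

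**Theorem 2.9.** *Assume Hypothesis 2.1. The following are equivalent.*

*(a) The finite cost condition holds on a non-meagre subset of $\mathcal S(\mu)$.*

*(b) There is a Lyapunov function.*

*(c) All coefficient processes, stationary or not, satisfy the finite cost condition, with one constant.*

*The following are also equivalent.*

*(a′) The finite cost condition holds with bounded power on a non-meagre subset of $\mathcal S(\mu)$.*

*(b′) There is a convex Lyapunov function.*

*(c′) One feedback with $|\phi(\kappa,x)|\le M|x|$ realizes (2.1) for all coefficient processes, with one constant.*

**Proof.** Lemmas 2.5 and 2.6 give (b)⇒(c) and (b′)⇒(c′). Baire's theorem gives (c)⇒(a) and (c′)⇒(a′). We prove (a)⇒(b), in case I, together with (a′)⇒(b′), in case II.

For $m\in\mathbb N$, let $F_m$ be the set of $\kappa\in\mathcal S(\mu)$ such that
$$\mathbb E|p_0|^2\le m\Big[\mathbb E\int_{[0,T]\setminus H}L_0(\kappa_t,z_t)\,dt+|H|\,\mathbb E\int_0^TL_0(\kappa_t,z_t)\,dt\Big]\tag{2.11}$$
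for all $T$, all $H\in\mathcal H$ and all paths with $p_T=0$. The class of paths does not depend on $\kappa$, so $F_m$ is closed by dominated convergence.

Every $\kappa$ satisfying the relevant condition of Definition 2.3 belongs to some $F_m$. Indeed, take $\xi=p_0$ in that definition. By (2.2) and (2.3) we have $\mathbb E|p_0|^2\le\mathbb E\int_0^T\sqrt{L_0\ell}\,dt$, and we apply the Cauchy–Schwarz inequality separately on $H$ and off $H$. Consequently some $F_m$ contains a ball, with centre $\kappa^\circ$, say.

We claim that every trial $(\kappa,z)$ satisfies (2.11) with this $m$. Let $T$ be its length. Take a $\delta$-partition, and take $N$ from Lemma 2.8 with $\vartheta\le\min(\delta,\min_j\mu_j)$. Consider the events
$$\Omega_j'=\{0\text{ is covered},\ \widehat\kappa_0\in K_j\},\qquad\Omega_j''=\{0\text{ is not covered},\ \kappa^\circ_0\in K_j\}.$$
Each has probability at most $\mu_j$. Remove from $\Omega_j''$ an event of $\mathcal F_0$ with probability $\min(\mathbb P(\Omega_j'),\mathbb P(\Omega_j''))$, and let $\Omega_j$ be the union of the remainder with $\Omega_j'$. Then $\mathbb P(\Omega_j)\le\mu_j$.

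Let $\kappa'$ be given by (R). We have $|\kappa'_0-\kappa^\circ_0|\le\delta$ outside an event of probability at most $2\vartheta$. Hence $\kappa'\in F_m$ if $\delta$ is small. Moreover, $|\kappa_t'-\widehat\kappa_t|\le\delta$ at almost all covered times.

For $0<\eta<1$, let $\Gamma$ be the event that $N$ has a point $\tau$ in $(-\eta,0]$. It has positive probability. Define a path on $[0,T]$ by $z'_t=\widehat z_t$ on $\Gamma\cap\{t<\tau+T\}$, and $z'_t=0$ otherwise. Apply (2.11) to $\kappa'$, $z'$ and $H'=H+[-\eta,0]$. Use the strong Markov property at $\tau$ and the bound
$$|L_0(\kappa,z)-L_0(\kappa',z)|\le M|\kappa-\kappa'||z|^2 .$$
After division by $\mathbb P(\Gamma)$ we obtain, for the original trial,
$$\inf_{s\le\eta}\mathbb E|p_s|^2\le m\Big[\mathbb E\int_{[0,T]\setminus H}L_0\,dt+|H'|\,\mathbb E\int_0^TL_0\,dt+M\delta(1+|H'|)\,\mathbb E\int_0^T|z|^2dt\Big].$$
As $\eta\to0$ we have $|H'|\to|H|$. Letting then $\delta\to0$ proves the claim.

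It follows that $\Phi(p)\ge|p|^2/m$, and Lemma 2.7 concludes the proof. □

The two groups of conditions are not equivalent.

**Example 2.10.** Let $n=3$, $d=1$, $k=4$ and $S=I$. Let $\Delta$ take the values $\pm1$ with probability $1/2$, and consider
$$\begin{aligned}dX_1&=(-X_1+\Delta X_3)\,dt+u_1\,dW,\\ dX_2&=(2\Delta X_1+4X_2-X_3)\,dt+u_2\,dW,\\ dX_3&=u_4\,dt+u_3\,dW.\end{aligned}$$
In this example subscripts denote coordinates. We have
$$b=(p_1-2\Delta p_2,\ -4p_2,\ p_2-\Delta p_1)-y,\qquad L_0=|y|^2+p_3^2+|q|^2 .$$

*Condition (b) holds.* By Lemma 2.7, it is enough to show in case I that $\Phi(p)=0$ implies $p=0$. Take trials from $p$ whose costs tend to zero. Gronwall's lemma gives $\mathbb E|p(t)-p|\le Mt+o(1)$ on $[0,1]$. Also
$$\mathbb Ep_3(t)=p_3+\int_0^t\mathbb E\big[p_2(s)-\Delta(s)p_1(s)\big]ds+o(1),$$
and the left side tends to zero in $L^2(0,1)$. Hence $|p_3+tp_2|\le t|p_1|+Mt^2$ on $[0,1]$. This forces $p_3=0$ and $|p_2|\le|p_1|$.

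Now let $Q(p)=p_1^2-\frac34p_2^2-4p_2p_3$. For both values of $\Delta$,
$$\mathcal AQ=2p_1^2+2p_2^2+16p_2p_3+O(|y||p|+|q|^2)\ge-ML_0 .$$
Itô's formula gives $Q\le M\Phi$. At our point $p$, this yields $p_1^2/4\le Q(p)\le0$, so $p=0$.

*Condition (b′) fails.* Take $p^\pm=(1,\pm1,0)$, $\Delta=\pm1$ and $y=q=0$. Then $L_0=0$ and $b=-p^\pm\mp(0,3,0)$. Adding the two inequalities (2.6) gives
$$2U(p^+)+2U(p^-)+3\big[\partial_2U(p^+)-\partial_2U(p^-)\big]<0 .$$
This is impossible if $U$ is positive and convex.

Thus every process $\Delta$ satisfies the finite cost condition. For all stationary $\Delta$ with the given marginal outside a meagre set, the condition cannot be realized by controls of bounded gain.

## 3. Ergodic control

In this section $x\in\mathbb R^n$ is fixed, and we assume the following.

**Hypothesis 3.1.** Hypothesis 2.1 holds and there is a Lyapunov function. Equivalently, by Theorem 2.9, every element of $\mathcal S(\mu)$ satisfies the finite cost condition.

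For $\sigma=0$, $\overline J(\kappa)$ is the optimal ergodic cost characterized in [9, Theorems 3.3 and 3.5]. For general $\sigma$ see [12, Theorem 3.8]. Our proofs do not use these results.

Let $\mathcal V$ be the space of $C^2$ functions on $\mathbb R^n$ with bounded Hessian, and define
$$\lambda_-=\sup_{V\in\mathcal V}\int_{\mathcal K}\inf_{x,u}\,[\mathcal LV+\ell]\,d\mu,\qquad\lambda_+=\inf_{U\in\mathcal V}\int_{\mathcal K}\sup_z\,[-\mathcal AU-L]\,d\mu .$$
Both integrands are semicontinuous in $\kappa$. The first is bounded above and the second is nonnegative, so the integrals are well defined. The sharpness of both bounds will follow from one proposition.

**Proposition 3.2.** *Let $\Lambda(\kappa,z)$ be a polynomial of degree at most two in $z$, with coefficients Lipschitz in $\kappa\in\mathcal K$. Suppose that, for some smooth $G\in\mathcal V$ and some $c_0,M_0>0$,*
$$\mathcal AG+\Lambda\ge c_0|z|^2-M_0.\tag{3.1}$$
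*Then for every $\varepsilon>0$ there are $\kappa'\in\mathcal S(\mu)$, a stationary path $\widehat z$, a smooth $U\in\mathcal V$, a bounded Borel function $h$ and $c>0$ such that*
$$\mathcal AU+\Lambda\ge h(\kappa)+c|z|^2\quad\text{for all }\kappa\in\mathcal K\text{ and all }z,\qquad\mathbb E\Lambda(\kappa_0',\widehat z_0)\le\int h\,d\mu+\varepsilon.\tag{3.2}$$

**Proof.** Fix $\delta<1/2$ and a $\delta$-partition. Call a trial from $0$ a *loop*. To a loop of length $T$ associate
$$\nu_j=\frac1T\,\mathbb E\int_0^T1_{K_j}(\kappa_t)\,dt,\qquad r=\frac1T\,\mathbb E\int_0^T\Lambda(\kappa_t,z_t)\,dt .$$
By (3.1) and Itô's formula,
$$\frac{c_0}T\,\mathbb E\int_0^T|z_t|^2dt\le r+M_0.\tag{3.3}$$

*Step 1: a multiplier for the marginal.* Let $\mathcal C$ be the closure of the set of pairs $(\nu,s)$ with $s\ge r$, where $(\nu,r)$ comes from a loop. Concatenating copies of two loops shows that $\mathcal C$ is convex. Hence
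$$\psi(\nu)=\min\{s:(\nu,s)\in\mathcal C\}$$
is convex on the simplex of probability vectors. By (3.3), and by using loops with $z=0$,
$$-M_0\le\psi\le M_1:=\max_{\mathcal K}|\Lambda(\cdot,0)|.$$
The vector $\bar\mu=(\mu_j)$ lies in the relative interior of the simplex. So $\psi$ has an affine minorant $\nu\mapsto\sum_jg_j\nu_j$ that agrees with it at $\bar\mu$. Setting $g=g_j$ on $K_j$, we have
$$\int g\,d\mu=\psi(\bar\mu),\qquad\mathbb E\int_0^T[\Lambda(\kappa_t,z_t)-g(\kappa_t)]\,dt\ge0\quad\text{for every loop}.\tag{3.4}$$

*Step 2: the stationary processes.* Choose a loop with $r\le\psi(\bar\mu)+\delta$ and $(1-\delta)\nu_j\le\mu_j$ for all $j$. Apply Lemma 2.8 with $\vartheta\in[1-2\delta,1-\delta]$. The loop begins and ends at $0$, so $\widehat z$ is a stationary path.

By (2.10), the event that $0$ is covered and $\widehat\kappa_0\in K_j$ has probability $\vartheta\nu_j\le\mu_j$. Apply (R) to these events to obtain $\kappa'$. By (2.10) and (3.3),
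$$\mathbb E\Lambda(\kappa_0',\widehat z_0)\le\vartheta r+(1-\vartheta)M_1+M\delta(1+\mathbb E|\widehat z_0|^2)\le\int g\,d\mu+M\delta,\tag{3.5}$$
with $M$ independent of $\delta$.

*Step 3: the function $U$.* In this step $M_g$ denotes constants that may depend on $g$. For $T\ge1$, let $\Psi_T(p)$ be the infimum of $\mathbb E\int_0^T(\Lambda-g)\,dt$ over trials from $p$ of length $T$. Then
$$-M_g(1+|p|^2)\le\Psi_T(p)\le M_g(T+|p|^2).\tag{3.6}$$
The upper bound comes from the path $z^p$. For the lower bound, precede a trial by the segment from $0$ to $p$, run in unit time, and apply (3.4). Prolonging trials shows that $\Psi_T(p)-M_gT$ is nonincreasing in $T$, so $\Psi_T(p)$ is measurable in $T$.

Every trial from $p$ is a loop plus $z^p$. Thus $\Psi_T$ is an infimum of quadratic polynomials in $p$, whose Hessians are bounded independently of $T$. In particular $\Psi_T-M|p|^2$ is concave, and countably many loops give the same infimum.

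Follow (2.8) up to time $t$. Then continue from $p_t$ with the best of the first $j$ of these loops, corrected by $z^{p_t}$. Letting $j\to\infty$ gives
$$\Psi_{T+t}(p)\le\mathbb E\Big[\int_0^t(\Lambda(\kappa,z_s)-g(\kappa))\,ds+\Psi_T(p_t)\Big].$$
Average this over $T\in[1,R+1]$ and put $\Psi=R^{-1}\int_1^{R+1}\Psi_T\,dT$. For $t\le1$, by (3.6), the average of the left side is
$$\Psi(p)+\frac1R\Big(\int_{R+1}^{R+1+t}\Psi_T(p)\,dT-\int_1^{1+t}\Psi_T(p)\,dT\Big)\ge\Psi(p)-\frac{tM_g}R(1+|p|^2).$$
Now convolve in $p$, divide by $t$ and let $t\to0$. For $\eta\le1$ we obtain
$$\mathcal A\Psi^\eta+\Lambda\ge g(\kappa)-M\eta^2-\frac{M_g}R(1+|p|^2).\tag{3.7}$$
The Hessian of $\Psi^\eta$ is bounded above by semiconcavity. It is bounded below by (3.7), with $b=0$, $q=(sv,0,\dots,0)$ and $s\to\infty$. So $\Psi^\eta\in\mathcal V$.

Finally, set $U=(1-\delta)\Psi^\eta+\delta G$. By (3.1) and (3.7), for small $\eta$ and large $R$,
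$$\mathcal AU+\Lambda\ge h(\kappa)+\tfrac12\delta c_0|z|^2,\qquad h=(1-\delta)g-\delta(M_0+1).$$
We have $\int h\,d\mu\ge\int g\,d\mu-\delta(M_1+M_0+1)$. Together with (3.5), this gives (3.2) when $\delta$ is small. □

**Theorem 3.3.** *Assume Hypothesis 3.1. Then $\lambda_+<\infty$, and*
$$\inf_{\kappa\in\mathcal S(\mu)}\overline J(\kappa)=\lambda_-,\qquad\sup_{\kappa\in\mathcal S(\mu)}\overline J(\kappa)=\lambda_+ .$$
*The same holds if $\overline J$ is defined with an upper limit.*

**Proof.** Let $G$ be a Lyapunov function convolved at scale $\eta=1$. Then $G(p)\ge c|p|^2$. By (2.7), $G$ satisfies (3.1) with $\Lambda=L$. In particular $\lambda_+\le M_0$.

*Step 1: the upper bound.* Let $\kappa\in\mathcal S(\mu)$. Let $U\in\mathcal V$ be such that $h_U=\sup_z[-\mathcal AU-L]$ is $\mu$-integrable. For $0<\varepsilon<1$ and $R>0$ put
$$\chi(t)=\min(t/R,\,1-\varepsilon),\qquad\Xi(t,p)=\chi(t)U(p)+(1-\chi(t))G(p).$$
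Let $p$ solve (2.4). The drift of $e^{-2\alpha t}\Xi(t,p_t)$ is $e^{-2\alpha t}$ times
$$\mathcal A\Xi+\partial_t\Xi+2\alpha(\langle p,\nabla\Xi\rangle-\Xi)\ge-L-h_U-(1-\chi)M_0+\varepsilon c_0|z|^2-M(\alpha+R^{-1})(1+|p|^2).$$
For $R$ large and $\alpha$ small, the last two terms add up to at least $-\varepsilon$. Since $\Xi(0,\cdot)=G$ and $p_T=0$, Itô's formula and (2.5) yield
$$\overline J_{\alpha,T}\le\sup_p[2\langle p,x\rangle-G(p)]+|U(0)|+|G(0)|+M_0R+\frac1{2\alpha}\Big(\int h_U\,d\mu+\varepsilon(M_0+1)\Big).$$
Let $T\to\infty$, multiply by $2\alpha$, and let first $\alpha$ and then $\varepsilon$ tend to zero. As $U$ is arbitrary, $\limsup_{\alpha\to0}2\alpha\overline J_\alpha\le\lambda_+$.

*Step 2: the upper bound is sharp.* Apply Proposition 3.2 with $\Lambda=L$. Put $z^\alpha=(\widehat p,\widehat b-2\alpha\widehat p,\widehat q)$, so that $e^{-2\alpha t}z^\alpha_t$ is a path.

For the coefficients $\kappa'$, take a control with $J_\alpha<\infty$ and apply (2.2) to this path. The terminal term tends to zero along a sequence $T\to\infty$. By (2.3), $\ell\ge2\langle y,X\rangle-2\langle w,u\rangle-L_0$. Therefore
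$$2\alpha J_\alpha(\kappa',x,u)\ge4\alpha\,\mathbb E\langle\widehat p_0,x\rangle-\mathbb EL(\kappa_0',z_0^\alpha).$$
Minimize over $u$ and let $\alpha\to0$. Since $h_U\le-h$ by (3.2), we obtain
$$\overline J(\kappa')\ge-\mathbb EL(\kappa'_0,\widehat z_0)\ge-\int h\,d\mu-\varepsilon\ge\lambda_+-\varepsilon.\tag{3.8}$$

*Step 3: the lower bound.* Let $\kappa\in\mathcal S(\mu)$ and $V\in\mathcal V$, and take a control with $J_\alpha<\infty$. Itô's formula gives
$$\mathbb E\int_0^\infty e^{-2\alpha t}(\mathcal LV-2\alpha V)\,dt=-V(x).$$
Since $|V|\le M(1+\ell)$, it follows that
$$(1+2\alpha M)J_\alpha\ge\frac1{2\alpha}\int\inf_{x,u}[\mathcal LV+\ell]\,d\mu+V(x)-M .$$
Hence $\overline J(\kappa)\ge\lambda_-$. In particular $\lambda_-$ is finite.

*Step 4: the lower bound is sharp.* For $R\ge1$ define
$$\Lambda(\kappa,z)=\min_u\big[\ell(\kappa,p,u)+R|e|^2\big],\qquad e=(b-Ap-Bu-f,\ q-Cp-Du-\sigma).$$
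The minimizer is affine in $z$ and smooth in $\kappa$, and (3.1) holds with $G=0$. So Proposition 3.2 applies.

At $z=(x,Ax+Bu+f,Cx+Du+\sigma)$ we have $\Lambda\le\ell(\kappa,x,u)$. Thus (3.2) gives $h\le\inf_{x,u}[\mathcal LU+\ell]$, and so
$$\mathbb E\Lambda(\kappa_0',\widehat z_0)\le\lambda_-+\varepsilon .$$
Let $\widehat u$ be the minimizer evaluated along $(\kappa',\widehat z)$, and let $\widehat e$ be the corresponding defect. Both are stationary. The process $\widehat p$ solves the state equation with control $\widehat u$ and forcing $(f,\sigma)+\widehat e$. Moreover,
$$\mathbb E\,\ell(\kappa_0',\widehat p_0,\widehat u_0)\le\lambda_-+\varepsilon,\qquad\mathbb E|\widehat e_0|^2\le(\lambda_-+\varepsilon)/R .$$
Add to $(\widehat p,\widehat u)$ the optimal pair of the discounted problem with initial datum $x-\widehat p_0$ and forcing $-\widehat e$. The sum solves (1.1). Lemma 2.5 and Minkowski's inequality give, for the coefficients $\kappa'$,
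$$\limsup_{\alpha\to0}2\alpha\overline J_\alpha\le(\lambda_-+\varepsilon)\big(1+\sqrt{M/R}\big)^2,$$
where $M$ is the constant of Lemma 2.5. Since $\varepsilon$ and $R$ are arbitrary, the proof is complete. □

The bounds can sometimes be computed. The next example also shows that $\lambda_+$ depends on the noises available to the coefficients.

**Example 3.4.** Let $a>0$, $n=1$, $k=2$, $S=1$, and
$$dX=(aX+u_1+f)\,dt+\sqrt a\,u_2\,dW^1,$$
where $f=\pm1$ with probability $1/2$. The unforced equation is stabilized by a constant gain, so Hypothesis 3.1 holds. The choice $x=u=0$ gives $\lambda_-\le0$, and $V=0$ gives $\lambda_-=0$. We have
$$L=(b+ap)^2+p^2+a|q^1|^2-2pf .$$

If $d=1$, then $\lambda_+=1/(1+a^2)$. Indeed, $U=-ap^2$ gives
$$\mathcal AU+L=b^2+(1+a^2)p^2-2pf\ge-\frac1{1+a^2}.$$
For every $U$, this value is reached at $b=q=0$, $p=f/(1+a^2)$.

If $d=2$, then $\lambda_+=1$, although $W^2$ does not appear in the equation. The choice $U=0$ gives $\lambda_+\le1$. Conversely, finiteness of the supremum over $q^2$ forces $U$ to be convex. Taking $p=f$, $b=-af$ and $q=0$, we then get
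$$\int h_U\,d\mu\ge1+\tfrac a2\big(U'(1)-U'(-1)\big)\ge1.$$

Our last result concerns controllers that know only $\mu$. It requires one more assumption.

**Hypothesis 3.5.** For every $v\in\mathbb R^n$ there is $\kappa\in\mathcal K$ for which the vectors $(D^1)^*v,\dots,(D^d)^*v\in\mathbb R^k$ are linearly dependent.

This holds if $d>k$. It also holds if some $D^i$ vanishes at a point of $\mathcal K$, and in particular if $D=0$. As in [9], the ergodic cost of a control is
$$\widehat J(\kappa,u)=\liminf_{\alpha\to0}2\alpha J_\alpha(\kappa,x,u).$$
We write $\widehat J(\kappa,\phi)$ when $u$ is given by the feedback $\phi$.

**Theorem 3.6.** *Under Hypotheses 2.1 and 3.5, all six conditions of Theorem 2.9 are equivalent. If they hold, then for every $\varepsilon>0$ there are a feedback $\phi$ and a constant $M$ such that*
$$\mathbb E\int_0^T\ell\big(\kappa_t,X_t,\phi(\kappa_t,X_t)\big)\,dt\le M(1+|x|^2)+(\lambda_++\varepsilon)T\tag{3.9}$$
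*for all $x$ and $T$, and for every coefficient process, stationary or not, whose one-time laws equal $\mu$. Moreover,*
$$\inf_\phi\ \sup_{\kappa\in\mathcal S(\mu)}\widehat J(\kappa,\phi)=\sup_{\kappa\in\mathcal S(\mu)}\ \inf_u\widehat J(\kappa,u)=\lambda_+ .$$

**Proof.** Given $v$, choose $\kappa\in\mathcal K$ and a unit vector $\gamma\in\mathbb R^d$ with $\sum_i\gamma_i(D^i)^*v=0$. Take $q^i=s\gamma_iv$ and $b=-C^*q$. Then $y=-A^*p$ and $w=B^*p$ do not depend on $s$. So, as $s\to\infty$, both $\mathcal AU+L_0$ and $\mathcal AU+L$ equal
$$\tfrac12s^2\langle\nabla^2U(p)v,v\rangle+O(s).$$
Thus (2.6) implies $\nabla^2U\ge2cI$ off the origin. Every Lyapunov function is therefore convex, which proves the first assertion.

Now apply Proposition 3.2 with $\Lambda=L$. The same computation shows that the function $U$ in (3.2) satisfies $\nabla^2U\ge2cI$. By (3.8) and Theorem 3.3,
$$-\int h\,d\mu\le\overline J(\kappa')+\varepsilon\le\lambda_++\varepsilon .$$
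Lemma 2.6(i) now gives (3.9).

Integrating (3.9) against $4\alpha^2e^{-2\alpha T}dT$ yields $\widehat J(\kappa,\phi)\le\lambda_++\varepsilon$ for all $\kappa\in\mathcal S(\mu)$. On the other hand, $\widehat J(\kappa,u)\ge\overline J(\kappa)$ for every control. By Theorem 3.3,
$$\lambda_+\le\sup_\kappa\inf_u\widehat J(\kappa,u)\le\inf_\phi\sup_\kappa\widehat J(\kappa,\phi)\le\lambda_++\varepsilon,$$
and $\varepsilon$ is arbitrary. □
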